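# Equations, Shape and Quasiconvex Hull of the B-subdifferential of the Projection onto Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known formulae for the B-subdifferential of the projection onto a symmetric cone parametrize it by Jordan frames and rank-one matrices. We prove that a self-adjoint operator with spectrum in $[0,1]$ belongs to this set if and only if it satisfies a linear, a quadratic and a cubic identity, none of which involves a frame. For an irreducible cone of rank $r$, we deduce that the B-subdifferential at the origin is homeomorphic to the disjoint union of two points and $r-1$ closed disc bundles over manifolds of idempotents. As an application, we compute the lamination, quasiconvex and polyconvex hulls of the B-subdifferential at every point. The three hulls coincide. They equal the Clarke generalized Jacobian exactly when the point has at most one zero eigenvalue in each simple component.

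**Keywords:** B-subdifferential, Clarke generalized Jacobian, Projection, Symmetric cones, Euclidean Jordan algebra, Quasiconvex hull.

**MSC2020 Subject Classification:** Primary: 49J52, 17C20; Secondary: 49J45, 90C33.

## 1 Introduction

This paper studies the set of limiting Jacobians of the projection onto a symmetric cone. We begin with the definitions. Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$, equipped with the trace inner product. Let $K$ be its cone of squares and $\Pi_K(x)=x_+$ the projection onto $K$. The *B-subdifferential* $\partial_B\Pi_K(x)$ consists of the limits of $\nabla\Pi_K(x')$ as $x'\to x$ through points of differentiability. Its convex hull is the *Clarke generalized Jacobian* $\partial\Pi_K(x)$.

For the nonnegative orthant, these two sets are the vertices of a cube and the cube itself. They were computed for second-order cones in [12, 13] and for positive semidefinite cones in [20, 17]. Kong, Tunçel and Xiu [15] treated all symmetric cones. They wrote $\partial_B\Pi_K(x)$ as a union, over Jordan frames, of operators that multiply the Peirce spaces by numbers $\theta_{ij}$, where a block of the matrix $(1/\theta_{ij}-1)$ has rank at most one. Later work describes the generalized Jacobians of spectral operators of matrices [7] and studies the semidefinite projection along the strata of fixed inertia [2].

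These descriptions are parametric. One operator may come from many frames, and the matrix in the rank condition may have both zero and infinite entries. It is therefore natural to ask what set is being parametrized. Which equations define it, what is its shape, and how much of its convex hull can be reached by maps whose Jacobians lie in it?

We answer these questions for all symmetric cones. Let $\mathcal E$ be the set of self-adjoint operators on $\mathcal J$ with spectrum in $[0,1]$, and write $\bar V:=\mathcal I-V$. Let $\mathcal L$ and $\mathcal Q$ denote the Lyapunov transformation and the quadratic representation. Our first result is that $V\in\mathcal E$ belongs to $\partial_B\Pi_K(x)$ if and only if

$$\mathcal L(|x|)\,V=\mathcal L(x_+),\tag{1.1}$$

$$\langle Ve,\bar Ve\rangle=0,\tag{1.2}$$

$$\bar V\,\mathcal Q(Vh)\,\bar V=V\,\mathcal Q(\bar Vh)\,V\quad\text{for all }h\in\mathcal J.\tag{1.3}$$

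Thus the cubic identity (1.3) forces both the existence of the frame and the rank condition.

Secondly, the solutions of (1.3) in $\mathcal E$ form a closed topological ball of dimension $\dim\mathcal J$. The B-subdifferential lies in its boundary, and we determine its topological type.

Thirdly, the quasiconvex hull of $\partial_B\Pi_K(x)$ is obtained by keeping (1.1) and (1.3) and relaxing (1.2): the element $Ve$ may have one eigenvalue in $(0,1)$ in each simple component. In particular, (1.3) survives uniform limits of Lipschitz maps with Jacobians in $\partial_B\Pi_K(x)$.

To our knowledge, the equations and the hulls have not been determined before for a nonpolyhedral symmetric cone. For second-order cones the topology can be read from [13]. Several of our tools have precedents. The decomposition theorem behind (1.3) is in the spirit of Gerstenhaber's theorem on spaces of nilpotent matrices [11, 8]. The homeomorphism onto a ball is an instance of a principle known for toric varieties [10, Section 4.2] and Satake compactifications [16, 3], and we include a direct proof. Bounding a quasiconvex hull by relations among minors is a standard method in the theory of microstructure [1, 19].

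Section 2 contains the preliminaries and the decomposition theorem. Section 3 establishes the equations, Section 4 the shape, and Section 5 the formula for the hulls.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

The facts in this subsection can be found in [9, Chapters II–VI and VIII]. Let $n$ be the dimension and $r$ the rank of $\mathcal J$. We write $\mathcal L(a)b=a\circ b$, $\mathcal Q(a)=2\mathcal L(a)^2-\mathcal L(a^2)$ and $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. The trace of an operator is denoted by $\operatorname{Tr}$. Eigenvalues are counted with multiplicity, and $0$ counts as an idempotent.

For an idempotent $c$, the Peirce space $J(c,\varepsilon)$ is the eigenspace of $\mathcal L(c)$ for $\varepsilon\in\{0,\frac12,1\}$. The map $a\mapsto2\mathcal L(a)|_{J(c,1/2)}$ is a unital Jordan homomorphism from $J(c,1)$ into the self-adjoint operators on $J(c,\frac12)$. A Jordan frame $\{c_1,\dots,c_r\}$ gives an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$, and $\mathcal L(\sum\lambda_ic_i)$ acts on $J_{ij}$ as $(\lambda_i+\lambda_j)/2$.

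Suppose that $\mathcal J$ is simple. Then every $J_{ij}$ is nonzero, and every nonzero $J(c,1)$ is simple. The idempotents of rank $t$ form a compact connected manifold $\mathrm{Gr}_t$, whose tangent space at $c$ is $J(c,\frac12)$. If $r\ge4$, then $\mathcal J$ is an algebra of Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$.

For general $\mathcal J$, put

$$a\,\square\,b:=\mathcal L(a\circ b)+[\mathcal L(a),\mathcal L(b)],\qquad\{a,b,c\}:=(a\,\square\,b)c,\qquad T(a,b,c,d):=\langle\{a,b,c\},d\rangle.$$

Then $\{a,b,a\}=\mathcal Q(a)b$, $(a\,\square\,b)^*=b\,\square\,a$, and

$$T(a,b,c,d)=T(c,b,a,d)=T(a,d,c,b)=T(b,a,d,c).\tag{2.1}$$

Every operator $X=\mathcal L(y)$ satisfies

$$X\{a,b,c\}=\{Xa,b,c\}-\{a,Xb,c\}+\{a,b,Xc\}.\tag{2.2}$$

The operators $g=\exp\mathcal L(z)=\mathcal Q(\exp(z/2))$ are exactly the self-adjoint positive definite automorphisms of $K$. They satisfy $\mathcal Q(gh)=g\mathcal Q(h)g$.

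For $y\in\mathcal J$, let $A_y$, $M_y$ and $B_y$ be the positive, zero and negative spectral subspaces of $\mathcal L(y)$. Let $e_\lambda$ be the spectral idempotent of $y$ for $\lambda$, which is zero if $\lambda$ is not an eigenvalue. Then

$$M_y=J(e_0,1)\oplus\bigoplus_{\lambda>0}M^\lambda,\qquad M^\lambda:=J(e_\lambda,\tfrac12)\cap J(e_{-\lambda},\tfrac12).\tag{2.3}$$

The elements that operator commute with $y$ form the space $C_y:=\bigoplus_\lambda J(e_\lambda,1)$. We write them as $z=\sum z_\lambda$. For $z\in C_y$, the operator $\mathcal L(z)$ preserves every summand in (2.3).

We shall use two consequences of (2.2).

**(F1)** If $a\in A_y$ and $b\perp A_y$, then $a\,\square\,b$ maps each eigenspace of $\mathcal L(y)$ into the sum of those with larger eigenvalues. Hence it is nilpotent and preserves $A_y$.

**(F2)** We have $\{M_y,M_y,M_y\}\subseteq M_y$. For $k\in M_y$, the operator $\mathcal L(k^2)=k\,\square\,k$ commutes with $\mathcal L(y)$. Hence $N_y:=\operatorname{span}\{k^2:k\in M_y\}$ is contained in $C_y$.

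### 2.2 A representation of the Jacobians

By [21] (see also [15, Theorem 2.6]), the Löwner operator of a function $f$ is differentiable at $x=\sum\lambda_ic_i$ if and only if $f$ is differentiable at every $\lambda_i$. Its Jacobian then multiplies $J_{ij}$ by the divided difference $[\lambda_i,\lambda_j]_f$. Thus $\Pi_K$ is differentiable exactly at the invertible elements, where

$$\nabla\Pi_K(x)\ \text{ multiplies }J_{ij}\text{ by }\ \frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}.\tag{2.4}$$

By homogeneity, $\partial_B\Pi_K(0)$ is the closure of the set of all these operators.

Let $\sigma(s):=1/(1+\exp(-s))$, and define the compact set

$$\mathcal X=\mathcal X(\mathcal J):=\operatorname{cl}\{\sigma(\mathcal L(z)):z\in\mathcal J\}\subseteq\mathcal E.$$

It is invariant under $V\mapsto\bar V$. For $y\in\mathcal J$ and $z\in C_y$, it contains

$$V_{y,z}:=\lim_{s\to\infty}\sigma(\mathcal L(z+sy))=\mathcal I|_{A_y}\oplus\sigma(\mathcal L(z))|_{M_y}\oplus0|_{B_y}.\tag{2.5}$$

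The set $\mathcal X$ arises from the Chen–Harker–Kanzow–Smale smoothing

$$\Phi_\mu(x):=\tfrac12\left(x+\sqrt{x^2+4\mu^2e}\right),\qquad\mu>0.$$

If $x=2\mu\sinh(z/2)$, then $\Phi_\mu(x)=\mu\exp(z/2)$, and computing the divided differences gives

$$\nabla\Phi_\mu(x)=\sigma(\mathcal L(z)).\tag{2.6}$$

This is a form of the familiar expression of $\nabla\Phi_\mu$ through the Hessian of the logarithmic barrier; compare [6].

**Lemma 2.1** *An operator $V$ belongs to $\partial_B\Pi_K(0)$ if and only if $V\in\mathcal X$ and (1.2) holds. In that case $c:=Ve$ is an idempotent, $V=\mathcal I$ on $J(c,1)$, and $V=0$ on $J(c,0)$.*

**Proof.** Since $\sigma(\mathcal L(z))e=\sigma(z)$, the eigenvalues of $Ve$ lie in $[0,1]$ for all $V\in\mathcal X$. For such $V$, condition (1.2) therefore says that $Ve$ is an idempotent.

Let $x$ be invertible and $V=\nabla\Pi_K(x)$. Then $V=\lim_{\mu\downarrow0}\nabla\Phi_\mu(x)\in\mathcal X$. By (2.4), $c=Ve$ is an idempotent, $V\mathcal Q(c)=\mathcal Q(c)$ and $V\mathcal Q(e-c)=0$. All these properties pass to limits.

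Conversely, let $\sigma(\mathcal L(z_k))\to V$ with $Ve$ an idempotent. Then all eigenvalues of $z_k$ tend to infinity in absolute value. Write $z_k=\sum\zeta_ic_i$ and put

$$x_k:=\sum\operatorname{sign}(\zeta_i)\exp(|\zeta_i|/2)\,c_i.$$

If $\zeta_i>0>\zeta_j$, then $\nabla\Pi_K(x_k)$ and $\sigma(\mathcal L(z_k))$ agree on $J_{ij}$. On the other Peirce spaces their multipliers differ by $o(1)$. Hence $\nabla\Pi_K(x_k)\to V$. □

### 2.3 A decomposition theorem

We characterize the decompositions $\mathcal J=A_y\oplus M_y\oplus B_y$ without reference to $y$. The proof uses the Tits–Kantor–Koecher Lie algebra [9, Section X.5],

$$\mathfrak g=\mathcal J^+\oplus\mathfrak g_0\oplus\mathcal J^-,\qquad\mathfrak g_0=\operatorname{span}\{a\,\square\,b:a,b\in\mathcal J\}.$$

Here $\mathcal J^\pm$ are abelian copies of $\mathcal J$, the bracket in $\mathfrak g_0$ is the commutator, and

$$[X,a^+]=(Xa)^+,\qquad[X,b^-]=-(X^*b)^-,\qquad[a^+,b^-]=2\,a\,\square\,b.$$

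The algebra $\mathfrak g$ is semisimple and is graded by $\operatorname{ad}\mathcal I$. It has the Cartan involution $\vartheta(a^\pm)=-a^\mp$, $\vartheta X=-X^*$. The self-adjoint elements of $\mathfrak g_0$ are the operators $\mathcal L(y)$.

If $\mathcal J$ is simple, the Killing form takes the value $4(n/r)\langle a,b\rangle$ at $(a^+,b^-)$. For general $\mathcal J$, take suitably many copies of the adjoint representation of each simple ideal of $\mathfrak g$. This gives a faithful representation whose trace form $\beta$ satisfies $\beta(a^+,b^-)=\kappa\langle a,b\rangle$ for a constant $\kappa>0$.

We need three standard facts about a subalgebra $\mathfrak h$ of $\mathfrak g$.

**(L1)** The kernel of $\beta|_{\mathfrak h\times\mathfrak h}$ is a solvable ideal of $\mathfrak h$. The ideal $[\mathfrak h,\operatorname{rad}\mathfrak h]$ acts nilpotently in every finite-dimensional representation of $\mathfrak h$ [5, Chapter I, §5].

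**(L2)** If an ideal $\mathfrak n$ of $\mathfrak h$ consists of $\operatorname{ad}_{\mathfrak g}$-nilpotent elements, then some parabolic subalgebra of $\mathfrak g$ contains $\mathfrak h$ and has $\mathfrak n$ in its nilradical ([4]; [5, Chapter VIII, §10]). Every parabolic subalgebra is the sum of the eigenspaces of $\operatorname{ad}Y$ with nonnegative eigenvalues, for some $Y$ with $\vartheta Y=-Y$. Its nilradical corresponds to the positive eigenvalues [14, Section VII.7].

**(L3)** If $\vartheta\mathfrak h=\mathfrak h$, then $\mathfrak h$ is reductive. If also $[\mathfrak h,\mathfrak h]=\mathfrak h$, then $\mathfrak h$ is semisimple and all its derivations are inner [14, Chapters I and VI].

**Theorem 2.2** *Let $\mathcal J=A\oplus M\oplus B$ be an orthogonal decomposition such that*

$$T(A,A^\perp,B^\perp,A^\perp)=0\quad\text{and}\quad T(B,B^\perp,A^\perp,B^\perp)=0.\tag{2.7}$$

*Then $(A,M,B)=(A_y,M_y,B_y)$ for some $y\in\mathcal J$.*

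**Proof.** By (2.1), the hypothesis says that $\{A^\perp,B^\perp,A^\perp\}\subseteq A^\perp$ and $\{B^\perp,A^\perp,B^\perp\}\subseteq B^\perp$. Hence

$$\mathfrak h:=(B^\perp)^+\oplus\{X\in\mathfrak g_0:XB^\perp\subseteq B^\perp,\ X^*A^\perp\subseteq A^\perp\}\oplus(A^\perp)^-$$

is a subalgebra, and it contains $\mathcal I$. By the grading and the formula for $\beta$, the space $A^+\oplus B^-$ is $\beta$-orthogonal to $\mathfrak h$. By (L1) it lies in $\operatorname{rad}\mathfrak h$. It equals its own bracket with $\mathcal I$, so it lies in $\mathfrak n:=[\mathfrak h,\operatorname{rad}\mathfrak h]$.

By (L1), we may apply (L2) to $\mathfrak n$. Let $Y$ be the resulting element. The involution $\vartheta$ reverses the signs of the eigenvalues of $\operatorname{ad}Y$, so $Y$ commutes with $\mathfrak h\cap\vartheta\mathfrak h$. This intersection contains $\mathcal I$ and $M^+$.

From $[Y,\mathcal I]=0$ and $\vartheta Y=-Y$ we get $Y=\mathcal L(y)$ for some $y$. From $[Y,M^+]=0$ we get $M\subseteq M_y$. Since $A^+\oplus B^-\subseteq\mathfrak n$, we also have $A\subseteq A_y$ and $B\subseteq B_y$. The spaces $A,M,B$ span $\mathcal J$, so the three inclusions are equalities. □

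**Lemma 2.3** *Let $M=M_y$, and let $X$ be a self-adjoint operator on $M$ that satisfies (2.2) for all $a,b,c\in M$. Then $X=\mathcal L(z)|_M$ for some $z\in N_y$.*

**Proof.** Put $\mathfrak m_0:=\operatorname{span}(M\,\square\,M)$. By (F2), $\mathfrak m:=M^+\oplus\mathfrak m_0\oplus M^-$ is a $\vartheta$-invariant subalgebra. The triple products $\{M,M,M\}$ span $M$, because an element $k\in M$ orthogonal to them has $\|k^2\|^2=\langle k^3,k\rangle=0$. Thus $[\mathfrak m,\mathfrak m]=\mathfrak m$, and $\mathfrak m$ is semisimple by (L3).

Elements of $\mathfrak m_0$ and their adjoints preserve $M$. So an element of $\mathfrak m_0$ that vanishes on $M$ commutes with $M^+$ and $M^-$. It is then central in $\mathfrak m$, hence zero. We may therefore identify $\mathfrak m_0$ with its restriction to $M$.

By (2.2), $[X,a\,\square\,b]=(Xa)\,\square\,b-a\,\square\,(Xb)$ on $M$. Consequently

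$$k^+\mapsto(Xk)^+,\qquad D\mapsto[X,D]\quad(D\in\mathfrak m_0),\qquad k^-\mapsto-(Xk)^-$$

defines a derivation of $\mathfrak m$. It is inner and preserves the grading, so $X=\sum_ia_i\,\square\,b_i$ on $M$ for some $a_i,b_i\in M$. Taking self-adjoint parts gives $X=\mathcal L(z)|_M$ with $z=\sum_ia_i\circ b_i\in N_y$. □

## 3 Equations of the B-subdifferential

We first solve the cubic identity.

**Theorem 3.1** *For $V\in\mathcal E$, the following are equivalent:*

(i) *$V\in\mathcal X$;*

(ii) *$V$ satisfies (1.3);*

(iii) *$V=V_{y,z}$ for some $y\in\mathcal J$ and $z\in C_y$.*

**Proof.** By (2.5), (iii) implies (i).

Let $V=\sigma(\mathcal L(z))$ and $g=\exp\mathcal L(z)$. Then $V=g\bar V=\bar Vg$, so

$$\bar V\mathcal Q(Vh)\bar V=\bar Vg\,\mathcal Q(\bar Vh)\,g\bar V=V\mathcal Q(\bar Vh)V.$$

Passing to limits shows that (i) implies (ii).

Assume (ii). Polarization gives

$$T(Vh_1,\bar Vh_2,Vh_3,\bar Vh_4)=T(\bar Vh_1,Vh_2,\bar Vh_3,Vh_4)\tag{3.1}$$

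for all $h_1,\dots,h_4\in\mathcal J$. Put $A:=\ker\bar V$, $B:=\ker V$ and $M:=(A+B)^\perp$. The ranges of $V$ and $\bar V$ are $B^\perp$ and $A^\perp$. Taking first $h_1\in A$ and then $h_1\in B$ in (3.1), we obtain (2.7). By Theorem 2.2, $(A,M,B)=(A_y,M_y,B_y)$ for some $y$.

On $M$ we can write $V=\sigma(X)$ with $X$ self-adjoint. If $h_i\in M$ and $Xh_i=s_ih_i$, then (3.1) becomes

$$\big(\exp(s_1+s_3)-\exp(s_2+s_4)\big)\,T(h_1,h_2,h_3,h_4)=0.$$

By (F2), $\{h_1,h_2,h_3\}\in M$, so this element lies in $\ker(X-(s_1-s_2+s_3)\mathcal I)$. Thus $X$ satisfies (2.2) on $M$. Lemma 2.3 gives $z\in N_y\subseteq C_y$ with $V=V_{y,z}$. □

We now pass to an arbitrary $x=\sum\lambda_ic_i$. As in [15], let $b_\Im$ be the sum of the $c_i$ with $\lambda_i=0$, let $J_\Im:=J(b_\Im,1)$, and let $K_\Im$ be the cone of squares of $J_\Im$. Let $S_x$ be the operator on $J_\Im^\perp$ with the multipliers (2.4).

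**Theorem 3.2** *Let $K$ be any symmetric cone and $x\in\mathcal J$.*

(i) *$\partial_B\Pi_K(x)$ is the set of $V\in\mathcal E$ that satisfy (1.1), (1.2) and (1.3).*

(ii) *The operators $V\in\mathcal E$ that satisfy (1.1) and (1.3) form the set $S_x\oplus\mathcal X(J_\Im)$. They are exactly the limits of $\nabla\Phi_\mu(x')$ along sequences with $x'\to x$ and $\mu\downarrow0$.*

**Proof.** The kernel of $\mathcal L(|x|)$ is $J_\Im$. Hence a self-adjoint $V$ satisfies (1.1) if and only if $V=S_x\oplus V_\Im$ for some operator $V_\Im$ on $J_\Im$. If such a $V\in\mathcal E$ satisfies (1.3), then $V_\Im$ satisfies (1.3) in $J_\Im$, so $V_\Im\in\mathcal X(J_\Im)$ by Theorem 3.1. Moreover, $\langle Ve,\bar Ve\rangle=\langle V_\Im b_\Im,\bar V_\Im b_\Im\rangle$.

(i) For invertible $x'$, the operator $\nabla\Pi_K(x')$ satisfies the three equations at $x'$, by (2.4), Lemma 2.1 and Theorem 3.1. Letting $x'\to x$ proves necessity.

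Conversely, suppose that the equations hold. By Lemma 2.1, $V_\Im$ is a limit of operators $\nabla\Pi_{K_\Im}(h)$ with $h$ invertible in $J_\Im$. For each such $h$, formula (2.4) gives

$$\lim_{s\downarrow0}\nabla\Pi_K(x+sh)=S_x\oplus\nabla\Pi_{K_\Im}(h).$$

Since $\partial_B\Pi_K(x)$ is closed, it contains $V$.

(ii) Differentiating $\Phi_\mu(x')\circ(\Phi_\mu(x')-x')=\mu^2e$ gives

$$\mathcal L(2\Phi_\mu(x')-x')\,\nabla\Phi_\mu(x')=\mathcal L(\Phi_\mu(x')).$$

So every limit in question satisfies (1.1). It satisfies (1.3) by (2.6) and Theorem 3.1. We saw above that every solution of (1.1) and (1.3) in $\mathcal E$ lies in $S_x\oplus\mathcal X(J_\Im)$.

Finally, let $z\in J_\Im$ and $h=2\sinh(z/2)$. The divided differences show that

$$\lim_{\mu\downarrow0}\nabla\Phi_\mu(x+\mu h)=S_x\oplus\sigma(\mathcal L(z))|_{J_\Im}.$$

The set of limits is closed, so it contains $S_x\oplus\mathcal X(J_\Im)$. □

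The proof also recovers the reduction of [15, Theorem 3.3], which we shall use in the form

$$\partial_B\Pi_K(x)=S_x\oplus\partial_B\Pi_{K_1}(0)\oplus\cdots\oplus\partial_B\Pi_{K_l}(0),\tag{3.2}$$

where $K_1,\dots,K_l$ are the irreducible factors of $K_\Im$.

**Remark** The terms of degree four in (1.3) cancel, and the remaining degree three cannot be lowered in general. Consider real symmetric $4\times4$ matrices. Let $V$ fix the upper left $2\times2$ block, annihilate the lower right block, and multiply the other entries by $\theta_{13},\theta_{14},\theta_{23},\theta_{24}$. Then (3.1) yields

$$\theta_{13}\theta_{24}(1-\theta_{14})(1-\theta_{23})=\theta_{14}\theta_{23}(1-\theta_{13})(1-\theta_{24}).\tag{3.3}$$

This is the rank condition of [15], in a form that remains meaningful when some $\theta_{ij}$ vanish. For $\theta_{ij}\in(0,1)$ it is also sufficient for $V\in\partial_B\Pi_K(0)$, by (2.4). The cubic polynomial defined by (3.3) is irreducible, since it is affine in $\theta_{13}$ with coprime coefficients. Hence every polynomial of degree at most two that vanishes on $\partial_B\Pi_K(0)$ vanishes on this whole four-parameter family.

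## 4 Shape of the B-subdifferential

For a self-adjoint operator $V$, define $m(V)\in\mathcal J$ by

$$\langle m(V),y\rangle=\operatorname{Tr}(V\mathcal L(y))\quad\text{for all }y\in\mathcal J.$$

The map $m$ is linear, and $m(k\otimes k)=k^2$. Since squares span $\mathcal J$, the set $Z:=m(\mathcal E)$ is a convex body of dimension $n$. Let $Z_y$ be the face of $Z$ on which $\langle\cdot,y\rangle$ is maximal. For $V\in\mathcal E$, the spectral decomposition of $\mathcal L(y)$ shows that

$$m(V)\in Z_y\iff V=\mathcal I\text{ on }A_y\ \text{ and }\ V=0\text{ on }B_y.\tag{4.1}$$

Let $\mathcal X_y$ be the set of $V\in\mathcal X$ with these properties.

**Theorem 4.1** *The map $m$ is a homeomorphism from $\mathcal X$ onto $Z$. For every $y\in\mathcal J$, it maps $\mathcal X_y$ onto $Z_y$, and*

$$\mathcal X_y=\operatorname{cl}\{V_{y,z}:z\in C_y\}.\tag{4.2}$$

**Proof.** We first prove injectivity. By Theorem 3.1, it suffices to consider $V=V_{y,z}$ and $V'=V_{y',z'}$ with $m(V)=m(V')$. By (4.1), $A_y\subseteq\ker(\mathcal I-V')=A_{y'}$ and $B_y\subseteq\ker V'=B_{y'}$. By symmetry these are equalities, so $M_y=M_{y'}=:M$.

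Put $X=\mathcal L(z)|_M$ and $X'=\mathcal L(z')|_M$. Choose orthonormal eigenbases $(h_i)$ and $(h'_j)$, with eigenvalues $s_i$ and $s'_j$. Then

$$0=\langle m(V)-m(V'),z-z'\rangle=\sum_{i,j}\big(\sigma(s_i)-\sigma(s'_j)\big)(s_i-s'_j)\langle h_i,h'_j\rangle^2.$$

Since $\sigma$ is strictly increasing, $s_i=s'_j$ whenever $\langle h_i,h'_j\rangle\ne0$. Hence $X=X'$ and $V=V'$.

Next fix $y$, and let $P$ be the orthogonal projector onto $A_y$. By (4.1), $Z_y-m(P)$ is a convex body in $N_y$. Its support function at $z\in N_y$ is the sum of the positive eigenvalues of $\mathcal L(z)|_{M_y}$. Let $w$ be an interior point of this body, and define on $N_y$

$$f(z):=\operatorname{Tr}\log\big(\mathcal I+\exp(\mathcal L(z)|_{M_y})\big)-\langle w,z\rangle.$$

Since $\log(1+\exp s)\ge s_+$, we have $f(z)\ge\varepsilon\|z\|$ for some $\varepsilon>0$. So $f$ has a minimizer $z$, and the equation $\nabla f(z)=0$ reads $m(V_{y,z})=m(P)+w$.

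By compactness, $m$ maps the right side of (4.2) onto $Z_y$. Injectivity now gives (4.2). The case $y=0$ gives $m(\mathcal X)=Z$, and a continuous bijection between compact sets is a homeomorphism. □

In particular, an element of the B-subdifferential is determined by $n$ linear measurements. We next locate the B-subdifferential in the ball $\mathcal X$.

**Theorem 4.2** *Let $\mathcal J$ be simple.*

(i) *The map $m$ sends $\partial_B\Pi_K(0)$ homeomorphically onto the union of the pairwise disjoint faces $Z_{2c-e}$, where $c$ runs over all idempotents.*

(ii) *The connected components of $\partial_B\Pi_K(0)$ are*

$$\mathcal B_t:=\{V\in\partial_B\Pi_K(0):\operatorname{tr}(Ve)=t\},\qquad t=0,1,\dots,r.$$

*Here $\mathcal B_0=\{0\}$ and $\mathcal B_r=\{\mathcal I\}$.*

(iii) *For $0<t<r$, the set $\mathcal B_t$ is homeomorphic to the closed normal disc bundle of $\{2c-e:c\in\mathrm{Gr}_t\}$ in the sphere of radius $\sqrt r$ in $\mathcal J$. In particular, it is a compact $(n-1)$-dimensional topological manifold with boundary, homotopy equivalent to $\mathrm{Gr}_t$.*

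**Proof.** For $y=2c-e$ we have $A_y=J(c,1)$, $M_y=J(c,\frac12)$ and $B_y=J(c,0)$. By Lemma 2.1,

$$\mathcal X_{2c-e}=\{V\in\partial_B\Pi_K(0):Ve=c\}.$$

Together with Theorem 4.1, this proves (i) and identifies $\mathcal B_0$ and $\mathcal B_r$.

Let $c\in\mathrm{Gr}_t$ with $0<t<r$. The space $N_{2c-e}$ lies in $J(c,1)\oplus J(c,0)$. An element $a$ of this sum is orthogonal to $N_{2c-e}$ exactly when $\mathcal L(a)$ vanishes on $J(c,\frac12)$. Write $a=\sum\alpha_ic_i$ in a frame with $c=c_1+\cdots+c_t$. Since all $J_{ij}$ are nonzero, the condition is $\alpha_i+\alpha_j=0$ for $i\le t<j$, that is, $a\in\mathbb R(2c-e)$. Therefore

$$N_{2c-e}=J(c,\tfrac12)^\perp\cap(2c-e)^\perp,$$

which is the normal space occurring in (iii).

The map $V\mapsto\big(Ve,\ m(V-\mathcal L(Ve))\big)$ is a homeomorphism from $\mathcal B_t$ onto

$$\{(c,w):c\in\mathrm{Gr}_t,\ w\in D_c\},\qquad D_c:=Z_{2c-e}-m(\mathcal L(c)).$$

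By (4.1), $D_c$ is the image under $m$ of the self-adjoint operators on $J(c,\frac12)$ of norm at most $\frac12$. It is thus a convex body in $N_{2c-e}$, symmetric about the origin and depending continuously on $c$. Radial rescaling in each fibre proves (iii). The sets $\mathcal B_t$ are therefore connected. They are also compact and disjoint, which proves (ii). □

For real symmetric $3\times3$ matrices, $\partial_B\Pi_K(0)$ thus consists of two points and two bundles of three-dimensional discs over the projective plane. For general $K$ and $x$, formula (3.2) shows that $\partial_B\Pi_K(x)$ has $\prod_j(r_j+1)$ components, where $r_j$ is the rank of $K_j$. Each component is a product of the spaces just described.

## 5 The Quasiconvex Hull

As an application, we determine which part of the Clarke generalized Jacobian can be reached by maps whose Jacobians lie in the B-subdifferential. We first recall three hulls of a compact set $\mathcal S$ of operators on $\mathcal J$; see [19, Section 4].

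The *lamination hull* $\mathcal S^{lc}$ is the smallest set that contains $\mathcal S$ and contains the segment between any two of its elements whose difference has rank one.

The *quasiconvex hull* $\mathcal S^{qc}$ consists of those $V$ for which $h\mapsto Vh$ is a uniform limit, on the unit ball, of uniformly Lipschitz maps $F_k$ with $\operatorname{dist}(\nabla F_k,\mathcal S)\to0$ in measure. Every uniform limit of such a sequence has its Jacobian in $\mathcal S^{qc}$ almost everywhere.

The *polyconvex hull* $\mathcal S^{pc}$ consists of those $V$ for which there are finitely many $V_i\in\mathcal S$ and weights $\nu_i>0$ with

$$\Lambda^jV=\sum_i\nu_i\,\Lambda^jV_i\qquad(j=0,1,\dots,n).\tag{5.1}$$

Here $\Lambda^jV$ is the $j$-th exterior power, whose entries are the minors of order $j$, and $\Lambda^0V=1$. One always has

$$\mathcal S^{lc}\subseteq\mathcal S^{qc}\subseteq\mathcal S^{pc}\subseteq\operatorname{conv}\mathcal S.\tag{5.2}$$

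Relations (5.1) remain true if each operator is replaced by $\mathcal I$ minus itself. They also remain true on restriction to a common invariant subspace.

For an operator $V$ on any Euclidean space, with $\bar V$ invertible, put

$$\rho_j(V):=\det(\bar V)\,\Lambda^j(V\bar V^{-1}).$$

Up to sign, each entry is the determinant of a matrix obtained from $\bar V$ by replacing $j$ rows with rows of $V$. It is therefore a linear combination of minors of $V$. Hence $\rho_j$ extends polynomially to all $V$, and (5.1) implies

$$\rho_j(V|_E)=\sum_i\nu_i\,\rho_j(V_i|_E)\tag{5.3}$$

for every common invariant subspace $E$. If $V$ is self-adjoint with eigenvalues $\theta_k$, then $\rho_0(V)=\prod_k(1-\theta_k)$, and $\rho_1(V)$ multiplies the $k$-th eigenvector by $\theta_k\prod_{l\ne k}(1-\theta_l)$.

**Lemma 5.1** *Let (5.1) hold with all $V_i\in\mathcal X$. Then there is $y\in\mathcal J$ such that $\ker\bar V=A_y$, $\ker V=B_y$, and $V_i\in\mathcal X_y$ for all $i$.*

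**Proof.** Put $A=\ker\bar V$, $B=\ker V$ and $M=(A+B)^\perp$. Define $A_i,B_i,M_i$ in the same way from $V_i$. Since $V$ is a convex combination of the $V_i\in\mathcal E$ with positive weights, $A\subseteq A_i$ and $B\subseteq B_i$. In particular, all $V_i$ preserve $M$.

By Theorem 2.2 and the symmetry $V\leftrightarrow\bar V$, it suffices to prove

$$T(A,A^\perp,k,A^\perp)=0\tag{5.4}$$

for all $k\in A+M$. If $A_i=A$, then (3.1) for $V_i$ gives (5.4) for all $k\in A+M_i$. At least one such index exists, by (5.3) and $\rho_0(V|_M)>0$. By Theorem 3.1, $A$ is therefore the positive spectral subspace of a Lyapunov transformation, as is every $A_i$. So (F1) applies to these spaces.

Suppose next that $A_i=A\oplus\mathbb Rk$ with $0\ne k\in M$. Let $a\in A$ and $b\perp A_i$. By (F1), $a\,\square\,b$ is nilpotent and preserves both $A$ and $A_i$. It acts as zero on the line $A_i/A$, so $\{a,b,k\}\in A$. By (2.1),

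$$T(a,k,k,b)=T(a,b,k,k)=0.$$

Thus $a\,\square\,k$ maps $k$ into $A_i$. By (F1), this operator is also nilpotent and preserves $A$, so $\{a,k,k\}\in A$. Since $A^\perp=A_i^\perp\oplus\mathbb Rk$, we obtain (5.4) for this $k$.

The range of $\rho_1(V_i|_M)$ is $M_i$ in the first case and $\mathbb Rk$ in the second. It is zero if $\dim A_i\ge\dim A+2$. Since $\rho_1(V|_M)$ is invertible, (5.3) shows that these ranges span $M$. As (5.4) is linear in $k$, it holds on $A+M$. □

**Theorem 5.2** *For every Euclidean Jordan algebra, $\mathcal X^{pc}=\mathcal X$.*

**Proof.** The set $\mathcal X$ is the direct sum of the corresponding sets for the simple components, so we may assume that $\mathcal J$ is simple. Let (5.1) hold with $V_i\in\mathcal X$, and take $y$ from Lemma 5.1. By (4.2), every $V_i$ preserves each summand $E$ in (2.3), and hence so does $V$.

Fix a nonzero summand $E$, and put $g:=V|_E(\bar V|_E)^{-1}$. This operator is positive definite. By (4.2) and (5.3),

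$$\Lambda^jg\ \text{ lies in the closed convex cone generated by }\ \{\Lambda^j(\exp\mathcal L(z)|_E):z\in C_y\}.\tag{5.5}$$

Exchanging $V$ and $\bar V$ gives the same statement for $g^{-1}$. We show that $\log g=\mathcal L(z)|_E$ for some $z\in C_y$. Different summands involve different components $z_\lambda$, so this will give $V=V_{y,z}$ for a single $z$.

*Case 1: $E=J(e_0,1)$.* By (5.5) with $j=1$, both $g$ and $g^{-1}$ map the cone of squares of $E$ into itself. So $g$ is a positive definite automorphism of this cone, and $g=\exp\mathcal L(z_0)|_E$ for some $z_0\in E$.

In the remaining cases $E=M^\lambda$. For $a\in J(e_\lambda,1)$ and $b\in J(e_{-\lambda},1)$, put

$$\varphi(a):=2\mathcal L(a)|_E,\qquad\psi(b):=2\mathcal L(b)|_E.$$

These are unital Jordan homomorphisms with commuting images, and

$$\exp\mathcal L(z)|_E=\varphi(\exp(z_\lambda/2))\,\psi(\exp(z_{-\lambda}/2)).$$

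By (5.5), $g$ is a finite sum $\sum_s\varphi(a_s)\psi(b_s)$. It suffices to write $g=\varphi(a)\psi(b)$ with both factors positive definite. Indeed, the logarithm of each factor is a polynomial in that factor, so it lies in the image of $\varphi$ or $\psi$, respectively.

*Case 2: $e_\lambda$ or $e_{-\lambda}$ is primitive.* Then one of $\varphi,\psi$ takes scalar values. So $g$ lies in the image of the other, as required.

*Case 3: both idempotents have rank at least two.* Then $r\ge4$. Hence $E$ is a space of rectangular matrices over $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$, and $\varphi,\psi$ are left and right multiplication by Hermitian matrices. Put $\hat E=E$ if $\mathbb F=\mathbb C$, and $\hat E=E\otimes_{\mathbb R}\mathbb C$ otherwise. In each case $\hat E=\mathbb C^{p\times q}$ with $p,q\ge2$. On $\hat E$, the maps $\varphi,\psi$ are still multiplications by Hermitian matrices, and $g$ is complex linear and positive definite.

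Let $u\in\mathbb C^p$ and $w\in\mathbb C^q$ be columns, and let $v_1,v_2$ be rows of length $q$. Every map $G(k)=akb$ satisfies

$$G(uv_1)w\wedge G(uv_2)w=0,\tag{5.6}$$

because both vectors are multiples of $au$. The expression $k_1w\wedge k_2w$ is alternating and bilinear in $(k_1,k_2)$. So (5.6) is a homogeneous linear condition on $\Lambda^2G$. By (5.5) with $j=2$, it holds for $G=g$.

Take $u\ne0$ and independent $v_1,v_2$. The matrices $k_j=g(uv_j)$ are independent, while $k_1w$ and $k_2w$ are dependent for every $w$. Write $k_2w=\gamma(w)k_1w$ for $w\notin\ker k_1$. If $k_1w$ and $k_1w'$ are independent, then $\gamma(w)=\gamma(w+w')=\gamma(w')$. So if $k_1$ had rank at least two, $\gamma$ would be constant and $k_2=\gamma k_1$, a contradiction. The same argument applies to $k_2$. Hence $k_1$ and $k_2$ have rank one, and they have the same column space.

Thus $g$ maps rank-one matrices to rank-one matrices. By the theorem of Marcus and Moyls [18], such a linear map of $\mathbb C^{p\times q}$ has the form $k\mapsto\alpha k\beta$ or, when $p=q$, the form $k\mapsto\alpha k^T\beta$. The second form is excluded by the equality of column spaces. So $g$ is an elementary tensor, and it equals the tensor product of its two partial traces divided by its trace. These partial traces are positive definite. The representation $g=\sum_s\varphi(a_s)\psi(b_s)$ shows that they come from real linear combinations of the $a_s$ and of the $b_s$. This is the required factorization. □

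We can now state the formula for the hulls. Let $\mathcal H(x)$ be the set of $V\in\mathcal E$ that satisfy (1.1) and (1.3) and for which $Ve$ has at most one eigenvalue in $(0,1)$ in each simple component of $\mathcal J$.

**Theorem 5.3** *For every symmetric cone $K$ and every $x\in\mathcal J$,*

$$(\partial_B\Pi_K(x))^{lc}=(\partial_B\Pi_K(x))^{qc}=(\partial_B\Pi_K(x))^{pc}=\mathcal H(x).$$

*Moreover, $\mathcal H(x)=\partial\Pi_K(x)$ if and only if $x$ has at most one zero eigenvalue in each simple component of $\mathcal J$.*

**Proof.** By (5.2), for the first assertion it suffices to show that

$$(\partial_B\Pi_K(x))^{pc}\subseteq\mathcal H(x)\subseteq(\partial_B\Pi_K(x))^{lc}.$$

Relations (5.1) restrict to the blocks in (3.2), and rank-one segments can be added one block at a time. In view of Theorem 3.2(ii), we may therefore assume that $x=0$ and $\mathcal J$ is simple. For a given $y$, put $e_+=\sum_{\lambda>0}e_\lambda$ and $E=J(e_0,1)$. Then

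$$V_{y,z}\,e=e_++\sigma(z_0),\tag{5.7}$$

where $\sigma(z_0)$ is computed in $E$. Hence $V_{y,z}\in\mathcal H(0)$ if and only if $e_0$ has rank at most one.

Let $V\in\mathcal H(0)$, and write $V=V_{y,z}$ by Theorem 3.1. If $e_0=0$, then $V\in\partial_B\Pi_K(0)$ by Lemma 2.1. Otherwise $z_0=se_0$ for a real number $s$. Changing $s$ changes $V_{y,z}$ only on the line $\mathbb Re_0$. The limits as $s\to\pm\infty$ belong to $\partial_B\Pi_K(0)$ by Lemma 2.1. Their difference has rank one, and $V$ lies on the segment between them. This proves the second inclusion.

Now let (5.1) hold with $V_i\in\partial_B\Pi_K(0)$. By Lemma 5.1 and the proof of Theorem 5.2, $V=V_{y,z}$ with all $V_i\in\mathcal X_y$. Suppose that $E\ne\{0\}$, and let $K_0$ be its cone of squares. By (4.2), each $\rho_1(V_i|_E)$ maps $K_0$ into itself.

We claim that each $\rho_1(V_i|_E)$ has rank at most one. Since $V_ie=e_++V_ie_0$ is an idempotent, so is $c:=V_ie_0\in E$. If $c=0$, Lemma 2.1 gives $V_i|_E=0$. If $c\ne0$, it gives $V_ic=c$, so $V_i|_E$ has the eigenvalue $1$. In both cases the formula for the eigenvalues of $\rho_1$ proves the claim.

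On the other hand, $\rho_1(V|_E)$ is a positive multiple of $\exp\mathcal L(z_0)|_E$, so it maps $K_0$ onto $K_0$. By (5.3), $K_0$ is then generated by finitely many rays. A simple algebra of rank at least two has infinitely many primitive idempotents, and each spans an extreme ray of its cone. Hence $E$ has rank one, and $V\in\mathcal H(0)$. This proves the first assertion.

Finally, return to general $K$ and $x$. If every $K_j$ in (3.2) is a half-line, then $\mathcal H(x)$ and $\partial\Pi_K(x)$ are the same cube. Otherwise, consider $V=S_x\oplus\frac12\mathcal I$. It is the midpoint of two elements of $\partial_B\Pi_K(x)$, so it lies in $\partial\Pi_K(x)$. But $Ve$ has the eigenvalue $\frac12$ at least twice in some simple component, so $V\notin\mathcal H(x)$. □

For an irreducible cone of rank at least two, (5.7) shows that $\mathcal H(0)$ lies in the boundary sphere of the ball $\mathcal X$. It therefore has dimension $n-1$, the same as $\partial_B\Pi_K(0)$. For a second-order cone of dimension at least three, it is the whole sphere.

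**Corollary 5.4** *Let $K$ be a symmetric cone and $x\in\mathcal J$.*

(i) *Let $F_k$ be Lipschitz maps from an open ball of $\mathcal J$ to $\mathcal J$ with $\nabla F_k\in\partial_B\Pi_K(x)$ almost everywhere. If $F_k\to F$ uniformly, then $\nabla F\in\mathcal H(x)$ almost everywhere.*

(ii) *An operator $V$ belongs to $\mathcal H(x)$ if and only if there are finitely many $V_i\in\partial_B\Pi_K(x)$ and weights $\nu_i>0$ such that*

$$\det(CV+D\bar V)=\sum_i\nu_i\det(CV_i+D\bar V_i)$$

*for all linear operators $C,D$ on $\mathcal J$.*

**Proof.** The maps $F_k$ are $1$-Lipschitz, so (i) follows from Theorem 5.3 and the property of the quasiconvex hull recalled above.

For (ii), each function $V\mapsto\det(D+(C-D)V)$ is a linear combination of minors of $V$. Conversely, every minor arises in this way up to sign: choose $C-D$ to select the required rows of $V$, and $D$ to supply unit rows for the omitted columns. So the stated condition is equivalent to (5.1). □

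Part (ii) concerns the matrices used in semismooth Newton methods. For the orthant, the determinant of such a matrix is affine in each diagonal entry of $V$. A common sign on the B-subdifferential therefore extends to the whole Clarke generalized Jacobian. For a general symmetric cone, an averaging formula with weights independent of the problem data exists precisely on $\mathcal H(x)$.

Corollary 5.4 restricts the Jacobians of limits of solutions of the inclusion $\nabla F\in\partial_B\Pi_K(0)$, but it does not describe the solutions themselves. They include the translates of $x\mapsto x_+$ and of $x\mapsto x-x_+$, as well as the laminates built from the rank-one segments above. We do not know a complete classification.
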